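# The smallest radius at which the local convex hull recovers the topology of a smooth support

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local convex hull estimates a support $S\subset\mathbb R^d$ by the union of the convex hulls of the observations lying within distance $r$ of an observation. For compact supports satisfying an inside and outside rolling ball condition, we find the best constant $\kappa_d$ such that small radii $r\ge c\,d_H(\mathcal X_n,S)$, with $c>\kappa_d$, always give an estimator homeomorphic to $S$. It equals $2$ in the plane, and the same algebraic number $3.9020\ldots$ in every dimension $d\ge3$. For each $c<\kappa_d$ we construct a bounded density on the unit ball, with at most polynomial decay at the boundary, for which, eventually almost surely, every radius up to $c\,d_H(\mathcal X_n,S)$ gives the wrong homology. When $d\geq3$, the obstruction is a small cavity just under the boundary.

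## 1 Introduction

Consider an i.i.d. sample $\mathcal X_n=\{X_1,\dots,X_n\}$ from a distribution with compact support $S\subset\mathbb R^d$, $d\ge2$. Write $\mathcal H$ for the convex hull and $B(y,r)$ for a closed ball. The local convex hull of a set $A$ is

$$H_r(A)=\bigcup_{y\in A}\mathcal H\big(A\cap B(y,r)\big),$$

and $\hat H_r=H_r(\mathcal X_n)$ is an estimator of $S$. It comes from home-range estimation [7, 8], and its theory was developed by Aaron and Bodart [1].

Two conditions on the radius appear in [1]. Theorem 1 there gives consistency when $r_n\to0$ and

$$r_n\ge4\,d_H(\mathcal X_n,S),\tag{1}$$

where $d_H$ is the Hausdorff distance. Theorem 4 shows that $\hat H_{r_n}$ is eventually homeomorphic to $S$ when $S$ is smooth, the density is at least a multiple of $d(x,\partial S)^\alpha$, and $r_n=\lambda(\ln n/n)^{1/(d+1+2\alpha)}$. These radii exceed $d_H(\mathcal X_n,S)$ by a power of $n$. We ask how far they can be reduced before the topological guarantee is lost.

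For the union of balls of Devroye and Wise [5], the corresponding question on the homotopy type is well understood. Niyogi, Smale and Weinberger [10] gave a sampling condition, and Attali et al. [2] obtained tight ones for sets of positive reach. There, a radius $(1+o(1))\,d_H(\mathcal X_n,S)$ is enough. Sufficient conditions with explicit constants are known for restricted Delaunay triangulations of surfaces [9, 11]. Other local reconstructions are studied in [3, 4, 6]. We know of no sharp sampling condition for the topology of the local convex hull.

We prove that, for smooth supports and in the worst case over densities, the critical value of $r/d_H(\mathcal X_n,S)$ is $2$ when $d=2$ and $3.9020\ldots$ when $d\ge3$. So (1) is enough for topology, and for $d\geq 3$ its constant cannot be lowered by as much as 2.5%. Our contribution is the exact constant and the matching example. We quote [1] in its preprint version, and claim no priority for the mere sufficiency of the factor 4.

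Section 2 defines the constant and states three theorems. Section 3 proves the sufficient condition, Section 4 builds the cavity, and Section 5 turns it into a statistical lower bound.

## 2 General framework and main results

### 2.1 Notation and geometrical concepts

We write $\omega_d$ for the volume of the unit ball, $A\oplus\eta B=\bigcup_{a\in A}B(a,\eta)$, and $\Pi=\{z\in\mathbb R^d: z_d\le0\}$. The last basis vector $e_d$ is vertical and points up. Events hold *eventually almost surely* (e.a.s.) if, with probability one, they hold for all large $n$. A set is *defective* if it is disconnected or its second homology group is nonzero.

**Definition 1.** A compact $d$-manifold $S\subset\mathbb R^d$ satisfies the *rolling condition* with radius $R_S>0$ if each $x\in\partial S$ has a unit vector $u_x$ such that $B(x+R_Su_x,R_S)\subset S$ and the interior of $B(x-R_Su_x,R_S)$ misses $S$.

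It is classical (see [12] and [1, Propositions 5 and 7]) that $(x,\lambda)\mapsto x+\lambda u_x$ is then a homeomorphism from $\partial S\times(-R_S,R_S)$ onto $\{d(\cdot,\partial S)<R_S\}$. Here $\lambda$ is the signed distance to $\partial S$, positive inside $S$.

**Definition 2** ([1]). A density $f$ with support $S$ is *$\alpha$-quickly decreasing* if $f\ge C_f\,d(\cdot,\partial S)^\alpha$ on $S$ for some $C_f>0$.

We use the following form of the classical duality between Voronoi and Delaunay cells. For a nonempty locally finite set $X$, let $N(c)$ be the set of points of $X$ nearest to $c$. Note that $\mathcal H(N(c))\subset H_r(X)$ whenever $2d(c,X)\le r$.

**Proposition 1.** Let $z\in\mathbb R^d$ and $\Phi(c)=d(c,X)^2-\|c-z\|^2$. If $c$ maximizes $\Phi$ on a closed convex set, then some $z'\in\mathcal H(N(c))$ has $z-z'$ in the outer normal cone of that set at $c$. In particular $z\in\mathcal H(N(c))$ if $c$ is an interior point.

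*Proof.* The function $\Phi(c)=\min_{p\in X}\big(2\langle c,z-p\rangle+\|p\|^2-\|z\|^2\big)$ is concave, with superdifferential $2(z-\mathcal H(N(c)))$. The claim is the first-order optimality condition. ∎

Both of our bounds come from one planar shape.

**Definition 3.** For $\phi\in[0,\pi/2]$, put $\ell=\cos\phi$, $s=\sin\phi$ and $w=1-\ell$. In the plane with coordinates $(\xi,\zeta)$, the *lens*, the *cap* and the *template* are

$$L=B((-\ell,0),1)\cap B((\ell,0),1),\qquad C=B((0,-s),1)\cap\{\zeta\ge0\},\qquad M=L\cup C.$$

When $\pi/6<\phi<\pi/3$, put

$$\beta=\pi/6-\phi/2,\qquad t=\ell\tan\beta,\qquad q=(q_1,q_2)=(\cos2\beta-\ell,\ \sin2\beta).$$

Then $0<q_1<w$. The *corners* of $M$ are $(\pm w,0)$ and $(\pm q_1,q_2)$.

**Proposition 2.** Let $\pi/6<\phi<\pi/3$.

i) The four corners lie on a circle with center $(0,t)$ and squared radius $w^2+t^2=g(\tan\beta)$, where
$$g(T)=\frac{1+T^2}{4}+\frac{4T^2}{1+T^2}-\sqrt3\,T.$$

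ii) The arc of $C$ passes through $(\pm q_1,q_2)$ and lies outside $L$ where $|\xi|>q_1$. The points of $L\setminus C$ with $\zeta\ge0$ satisfy $|\xi|\le q_1$ and $q_2\le\zeta\le s$.

*Proof.* The points $(w,0)$ and $q$ are at distance 1 from $(-\ell,0)$, in the directions $0$ and $2\beta$, and $(0,t)$ lies on the bisector. With $T=\tan\beta$ we have $\ell=(1-T^2+2\sqrt3T)/(2+2T^2)$. Substituting this in $(1-\ell)^2+\ell^2T^2$ gives i).

The triangle with vertices $(-\ell,0)$, $(0,-s)$, $q$ has two unit sides enclosing the angle $\phi+2\beta=\pi/3$. It is therefore equilateral, and $q$ is on the arc of $C$. The difference $\sqrt{1-(\xi+\ell)^2}-(\sqrt{1-\xi^2}-s)$ between the heights of $L$ and $C$ decreases strictly on $[0,w]$ and vanishes at $q_1$. This gives ii). ∎

The range of $\tan\beta$ is $(0,2-\sqrt3)$, where $g'$ is increasing. The minimum of $g$ is attained at the root $T_*\approx0.223247$ of

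$$(2\sqrt3-T)(1+T^2)^2=16\,T.$$

We set

$$\rho_*=\sqrt{g(T_*)}\approx0.256276,\qquad \kappa_2=2,\qquad \kappa_d=1/\rho_*=3.9020\ldots\quad(d\ge3).$$

### 2.2 Main results

The sufficient condition is deterministic and needs no general position assumption.

**Theorem 1.** Let $S\subset\mathbb R^d$, $d\ge2$, satisfy the rolling condition with radius $R_S$. Let $X\subset S$ be finite and let $r>0$ satisfy
$$d_H(X,S)+\frac{16r^2}{R_S}<\frac r{\kappa_d}.\tag{2}$$
Then some homeomorphism of $\mathbb R^d$ maps $S$ onto $H_r(X)$, and the nearest-point projection $\partial H_r(X)\to\partial S$ is a homeomorphism.

The next statement follows at once.

**Corollary 1.** Let the sampling distribution have a support $S$ satisfying the rolling condition, and let $c>\kappa_d$. If $r_n\to0$ a.s. and $r_n\ge c\,d_H(\mathcal X_n,S)$ e.a.s., then e.a.s. $\hat H_{r_n}$ is homeomorphic to $S$ and $\partial\hat H_{r_n}$ to $\partial S$.

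Theorem 1 is proved by excluding overhanging facets. An overhang need not change the topology, so one might expect this argument to lose a constant factor. The following example shows that it loses nothing.

**Theorem 2.** Let $d=3$ and $\rho>\rho_*$. There are a closed set $A\subset\Pi$ with $d_H(A,\Pi)\le\rho$ and a solid tetrahedron $\Delta$ such that
$$\partial\Delta\subset H_1(A)\qquad\text{and}\qquad\Delta\not\subset H_1(A).$$

Our last result shows that $\kappa_d$ is optimal for random samples, even under the hypotheses on the support and the density made in [1, Theorem 4].

**Theorem 3.** Let $d\ge2$, $0<c<\kappa_d$ and $S=B(0,1)$. For every sufficiently large $\alpha$ there is a bounded $\alpha$-quickly decreasing density with support $S$ such that, e.a.s.,
$$\hat H_r\ \text{is defective for every}\ r\in\big(0,\ c\,d_H(\mathcal X_n,S)\big].$$
In particular, none of these sets is homotopy equivalent to $S$.

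The density in Theorem 3 depends on $c$. For a prescribed density, such as the uniform one, the critical ratio may be smaller than $\kappa_d$, and we do not determine it.

## 3 Proof of Theorem 1

As in [1, Section 5], we control the normals of the boundary facets and then project on $\partial S$. Working along normal segments also follows [2, 10].

### 3.1 Technical lemmas

**Lemma 1.** For every $\phi\in[0,\pi/2]$ there is $t\ge0$ such that $M$ contains the open disc with center $(0,t)$ and radius $\rho_*$. Moreover, the points of this disc with $\zeta\le0$ have norm less than $w$.

*Proof.* For $t\ge0$, let $D_t$ be the open disc with center $(0,t)$ and radius $\sqrt{w^2+t^2}$. Its points with $\zeta\le0$ have norm less than $w$, so they lie in $L$. It is enough to find $t$ such that $D_t\subset M$ and $D_t$ has radius at least $\rho_*$.

If $\phi\ge\pi/3$, then $w\ge1/2$ and $t=0$ works.

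If $\phi\le\pi/6$, then $s^2/2\le w\le1-s$ and $s\le1/2$. Choose $t\geq0$ with $t+\sqrt{w^2+t^2}=1-s$. Then $D_t\subset B((0,-s),1)$, so $D_t\subset M$. Its radius is
$$\frac{1-s}2+\frac{w^2}{2(1-s)}\ge\frac{1-s}2+\frac{s^4}8\ge\frac{33}{128}>\rho_*.$$

Otherwise, take $t$ from Definition 3. By Proposition 2 the radius is at least $\rho_*$, and the corners form an inscribed trapezoid. Its sides cut four disjoint circular segments from $D_t$.

The disc $B((-\ell,0),1)$ has the two right corners on its boundary and $(-w,0)$ in its interior. It therefore contains all of $D_t$ except the right segment. Likewise $B((\ell,0),1)$ misses only the left segment, and $B((0,-s),1)$ only the top one, since $w<\ell$. So the two lateral segments lie in $C$, and the rest of $D_t$ lies in $L$. ∎

**Lemma 2.** Let $X\subset\Pi$ be locally finite, with $d(z,X)<1/\kappa_d$ for all $z\in\Pi$, and put $H=H_1(X)$. For all $x\in H$ and $\tau>0$, the point $x-\tau e_d$ is interior to $H$.

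*Proof.* Write $K_y=\mathcal H(X\cap B(y,1))$ for $y\in X$. If $v$ is a unit vector with $v_d\le0$, some point of $X$ is at distance less than $1/2$ from $y+v/2\in\Pi$. Hence
$$K_y\ \text{contains a point } z \text{ with }\langle z-y,v\rangle>0.\tag{3}$$
In particular every $K_y$ is a $d$-dimensional polytope.

**The case $d\ge3$.** Let $Z$ be the union of all faces of dimension at most $d-2$ of the $K_y$, and of all intersections of two facets lying in different hyperplanes.

Let $x\in\partial H\setminus Z$. Every $K_y$ containing $x$ has $x$ in the relative interior of a facet. These facets lie in one hyperplane, and the polytopes lie on the same side of it, since $x$ is not interior to $H$. Thus $H$ coincides near $x$ with a half-space. We claim that its outer unit normal $v$ satisfies $v_d>0$.

Suppose $v_d\le0$. Among the $y\in X$ with $x\in K_y$, choose one minimizing $s=\langle x-y,v\rangle\in[0,1]$. Apply Lemma 1 with $\phi=\arcsin s$. The point $y+(s+t)v$ belongs to $\Pi$, so some $z\in X$ is at distance less than $\rho_*$ from it.

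Let $\zeta=\langle z-x,v\rangle$, and let $\xi$ be the distance from $z$ to the line $y+\mathbb Rv$. Then $(\xi,\zeta)$ is in the disc of Lemma 1. Since $w\le s$, we have $\zeta>-s$. There are two cases.

i) If $(\xi,\zeta)\notin L$, then $(\xi,\zeta)\in C$ and $\zeta>0$. So $z\in K_y$ lies strictly beyond a supporting hyperplane of $K_y$, which is impossible.

ii) If $(\xi,\zeta)\in L$, then $(\xi+\ell)^2+\zeta^2\le1$. So $B(z,1)$ contains $B(y,1)\cap(x+v^\perp)$, which is a $(d-1)$-ball of radius $\ell$. It thus contains the vertices of the facet of $K_y$ through $x$, and $x\in K_z$. But $\langle x-z,v\rangle=-\zeta<s$, against the choice of $y$.

This proves the claim.

Now fix any $x\in H$ and $\tau>0$. Only finitely many normals $v$ occur on $(\partial H\setminus Z)\cap B(x,\tau+2)$. For $\theta$ close enough to $-\tau e_d$, they all satisfy $\langle\theta,v\rangle<0$.

Fix such a $\theta$. For almost every $x'\in H$ near $x$, the segment from $x'$ to $x'+\theta$ misses $Z$, so it cannot leave $H$. Since $H$ is closed and is the closure of its interior, $x+\theta\in H$. So $H$ contains a neighborhood of $x-\tau e_d$.

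**The case $d=2$.** Let $x\in K_y$, let $z=x-\tau e_2$, and let $\Lambda$ be the vertical line through $x$. We first show that $z\in H$.

The function $\Phi$ of Proposition 1 attains its maximum on $\Pi$ at some $c$. Either $z\in\mathcal H(N(c))\subset H$, or $c\in\partial\Pi$ and $\mathcal H(N(c))$ meets $\Lambda$ below $z$. In the second case, let $z''$ be the lowest point of $\mathcal H(N(c))\cap\Lambda$. By convexity it is enough to find a point of $K_y\cap\Lambda$ at or below $z''$.

Consider the affine function
$$\chi(p)=\big(\|p-y\|^2-1\big)-\big(\|p-c\|^2-d(c,X)^2\big).$$
It is nonpositive on $X\cap B(y,1)$, and nondecreasing in $p_2$ because $c_2\ge y_2$. So $\chi\le0$ on and vertically below $K_y$, and in particular at $z''$. Also, every $p\in N(c)$ with $\chi(p)\le0$ belongs to $K_y$.

We are therefore done unless $z''\in[p,p']$, where $p,p'\in N(c)$ lie strictly on opposite sides of $\Lambda$ and $\chi(p)\le0<\chi(p')$. In that case choose $b\in X\cap B(y,1)$ on $\Lambda$ or on the same side as $p'$. Suppose that $b$ is strictly above the line $pp'$.

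- If its abscissa lies between those of $p$ and $p'$, then $b\in\Pi$ is strictly closer to $c\in\partial\Pi$ than the point of $[p,p']$ below it. This gives $\|b-c\|<d(c,X)$, which is impossible.
- Otherwise $p'$ lies vertically below a point of $[p,b]\subset K_y$, against $\chi(p')>0$.

So $b$ is on or below that line, and $[p,b]\subset K_y$ meets $\Lambda$ at or below $z''$. We have shown that $H$ contains everything vertically below it.

If $K_y$ has points strictly on both sides of $\Lambda$, the region on or below $K_y$ is a neighborhood of $z$. If not, the top point $a$ of $K_y\cap\Lambda$ belongs to $X$. By (3), $K_a$ has points strictly on both sides of $\Lambda$, and we use $K_a$ instead. ∎

### 3.2 Proof of Theorem 1

Put $H=H_r(X)$ and let $\varepsilon$ be the left side of (2). Then $\varepsilon<r/2$ and $r<R_S/32$.

Clearly $H\subset S\oplus rB$. Also, $H$ contains every $z$ with $B(z,r/2)\subset S$. Indeed, $\Phi$ is nonnegative at $z$ and negative on the boundary of this ball, so Proposition 1 applies with an interior maximum.

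Fix $x\in\partial S$ and let $\Pi'=\{z:\langle z-x,u_x\rangle\ge-8r^2/R_S\}$. The outer rolling ball gives $S\cap B(x,4r)\subset\Pi'$. For $z\in\Pi'\cap B(x,4r)$ we have
$$\|z-x-R_Su_x\|^2\le R_S^2+32r^2,$$
so the inner rolling ball gives $d(z,X)\le\varepsilon$.

Let $X'$ be the union of $X\cap B(x,4r)$ and a locally finite $\varepsilon$-dense subset of $\Pi'\setminus B(x,7r/2)$. Then $X'\subset\Pi'$, and every point of $\Pi'$ is within $\varepsilon<r/\kappa_d$ of $X'$. The sets $X$ and $X'$ agree in $B(x,7r/2)$, so their local convex hulls agree in $B(x,3r/2)$. Lemma 2, after a similarity, gives
$$x+\lambda u_x\in H\ \Longrightarrow\ x+\lambda'u_x\in\operatorname{int}H\qquad(-3r/2<\lambda<\lambda'<3r/2).$$

Hence there is $\gamma(x)\in[-r,r/2]$ such that, for $|\lambda|<R_S$, the point $x+\lambda u_x$ is outside $H$ if $\lambda<\gamma(x)$ and interior to $H$ if $\lambda>\gamma(x)$. Both conditions are open, so $\gamma$ is continuous. The boundary $\partial H$ is the graph of $\gamma$, so it projects homeomorphically on $\partial S$.

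On each normal segment, take the map of $[-2r,2r]$ that fixes the endpoints, sends $0$ to $\gamma(x)$, and is affine on each half. Extended by the identity, these maps form a homeomorphism of $\mathbb R^d$ sending $S$ onto $H$. ∎

## 4 Proof of Theorem 2

An empty template allows one vertical wall to stand on the boundary of the estimator. We arrange three extremal templates so that their walls enclose a cavity. The difficulty is that the templates overlap, and their union must contain no disc of radius larger than $\rho_*$.

### 4.1 Technical framework and lemmas

In this section $\tan\beta=T_*$. To four decimals,
$$\ell=0.8208,\quad s=0.5712,\quad w=0.1792,\quad t=0.1833,\quad q=(0.0842,\,0.4253).$$

In the plane with coordinates $(z_1,z_2)$ and origin $o$, put
$$u_\pm=(\ell,\pm s),\quad v_\pm=(-s,\pm\ell),\quad p_\pm=(0,\tfrac15\pm\ell),\quad y_0=(-s,\tfrac15),\quad y_1=(1,0).$$

Let $M_0$ be the image of $M$ under $(\xi,\zeta)\mapsto(\zeta,\frac15+\xi)$. Let $M_\pm$ be its image under $(\xi,\zeta)\mapsto(\ell+\xi)u_\pm+\zeta v_\pm$. Their lenses and caps are
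$$L_0=B(p_+,1)\cap B(p_-,1),\qquad C_0=B(y_0,1)\cap\{z_1\ge0\},$$
$$L_\pm=B(o,1)\cap B(2\ell u_\pm,1),\qquad C_\pm=B(y_1,1)\cap\{\langle z,v_\pm\rangle\ge0\}.$$
Put $W=M_0\cup M_+\cup M_-$, and let $E$ be the closure of $\mathbb R^2\setminus W$.

The circle $\partial B(y_0,1)$ meets the ray $\mathbb R_+u_\pm$ at a point $P_\pm$, and meets the circle $\partial B(y_1,1)$ at two points $Q_\pm$. Solving the quadratic equations gives the following values, where the sign in the last two columns is that of the point.

| | $z_1$ | $z_2$ | $\langle z,u_\pm\rangle$ | $\langle z,v_\pm\rangle$ |
|---|---|---|---|---|
| $P_+$ | 0.4243 | 0.2952 | 0.5169 | 0 |
| $Q_+$ | 0.2915 | 0.7057 | 0.6424 | 0.4128 |
| $P_-$ | 0.3314 | −0.2306 | 0.4037 | 0 |
| $Q_-$ | 0.1373 | −0.5057 | 0.4016 | 0.3367 |

**Lemma 3.**

i) $M_\pm$ lies in the quadrant $\{z_1\ge0,\ \pm z_2\ge0\}$ and meets the axes only at $o$ and $y_1$.

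ii) $L_\pm$ misses $M_0$, and $M_0\cap M_\pm=C_0\cap C_\pm$. This set is the curvilinear triangle bounded by the segment $[o,P_\pm]$, the arc $P_\pm Q_\pm$ of $C_0$ and the arc $oQ_\pm$ of $C_\pm$. It contains no corner of any of the three templates.

iii) $E$ contains $o$, $P_\pm$, $Q_\pm$, the points $(0,z_2)$ with $|z_2-\frac15|\ge w$, and every boundary point of a template that lies outside the two triangles.

*Proof.* i) For the caps, use $C_\pm=B(y_1,1)\cap\{\pm\ell z_2\ge sz_1\}$. On $L_+$ we have $0<2\ell^2-1\le z_1\le1$. The unique point of $\{z_1\le1,\ z_2\le0\}$ nearest to $2\ell u_+$ is $y_1$, at distance 1. The case of $L_-$ is symmetric.

ii) The point $2\ell u_\pm\approx(1.3476,\pm0.9377)$ is at distance more than $2.05$ from both $y_0$ and $p_\mp$. So $L_\pm$ misses $M_0$, and in particular so do the corners of $M_\pm$.

By Proposition 2, the points of $L_0\setminus C_0$ with $z_1\ge0$ satisfy $z_1\ge q_2$ and $|z_2|\le\frac15+q_1$. The two corners $(q_2,\frac15\pm q_1)$ satisfy the same bounds. For all these points $\ell|z_2|<0.234<0.242<sz_1$, so they are outside $C_\pm$. The other two corners $(0,\frac15\pm w)$ are outside $M_\pm$ by i).

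Finally, $C_0\cap C_\pm=B(y_0,1)\cap B(y_1,1)\cap\{\langle z,v_\pm\rangle\ge0\}$, which is the triangle described.

iii) From $(0,z_2)$ with $|z_2-\frac15|\ge w$, a small move to the left leaves $W$. This includes the point $o$. From $y_1$, a small move to the right does so.

The points $P_\pm,Q_\pm$ lie in no lens, by ii) and Proposition 2. We leave the caps from $P_\pm$ by moving to the right, and from $Q_\pm$ by moving in the direction $(0,\pm1)$.

Any other point in the statement belongs to only one template and is on its boundary, so it lies in $E$. ∎

**Lemma 4.** Every point of the plane is within $\rho_*$ of $E$.

*Proof.* To each $(\xi,\zeta)\in M$ we attach a *target* on $\partial M$. We describe it for $\xi\ge0$ and use symmetry otherwise.

a) If $\zeta<0$, move horizontally to the right until $\partial L$. The distance is at most $w$.

b) If $0\le\zeta\le t$, take $(\max(\xi,w),0)$. The distance is at most $\sqrt{w^2+t^2}=\rho_*$.

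c) If $\zeta>t$, take the point of the arc of $C$ with abscissa $\max(\xi,q_1)$. By Proposition 2 and the inequality $s-q_2<q_2-t$, the distance is at most $\sqrt{q_1^2+(q_2-t)^2}=\rho_*$.

In b) and c), if the target is not a corner, then the point lies in $C$ and has the same $\xi$ as its target. In a), the target is outside $C$.

Let $z\in W$. Apply this rule in $M_0$ if $z\in M_0$, and in $M_+$ or $M_-$ otherwise. If the target is in $E$, we are done. If not, it lies in one of the two triangles of Lemma 3, and three cases remain.

i) *$z\in C_0$ and the target is on the arc $P_+Q_+$.* Then $z\in[0,0.43]\times[0.295,0.706]$.

If $z_1\le0.24$, its distance to $\{0\}\times[0.38,1]\subset E$ is at most $\sqrt{0.24^2+0.085^2}<0.255$.

Otherwise, cut the rectangle $[0.24,0.43]\times[0.295,0.706]$ along the segment from $(0.24,0.46)$ to $(0.43,0.51)$. The four vertices of the lower piece are within $0.253$ of $P_+$, and those of the upper piece are within $0.253$ of $Q_+$. By convexity $d(z,E)\le0.253$.

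ii) *$z\in C_0$ and the target is on the arc $P_-Q_-$.* Then $z\in[0,0.332]\times[-0.506,-0.230]$. If $z_1\le0.25$, use $(0,z_2)\in E$. Otherwise one of $P_-,Q_-$ is within $\sqrt{0.2^2+0.14^2}<0.25$ of $z$.

iii) *$z\in C_\pm\setminus M_0$ and the target is on $[o,P_\pm]$ or on the arc $oQ_\pm$.* Then $\langle z,u_\pm\rangle$ is at most the larger of $\langle P_\pm,u_\pm\rangle$ and $\langle Q_\pm,u_\pm\rangle$. It is also at least the smaller one. Otherwise both ends of the chord of $C_\pm$ through $z$ parallel to $v_\pm$ would lie in the convex set $C_0$, and so would $z$.

Since $0\le\langle z,v_\pm\rangle\le1-s<0.43$, the table shows that one of $P_\pm,Q_\pm$ is within $\sqrt{0.13^2+0.21^2}<0.25$ of $z$.

In all three cases the bound is smaller than $\rho_*$. ∎

### 4.2 Proof of Theorem 2

Let $G=\{z\in\mathbb R^2:d(z,W)\ge\varepsilon\}$. As $\varepsilon\downarrow0$, the function $d(\cdot,G)$ decreases to $d(\cdot,E)$. It vanishes outside a fixed compact set, so the convergence is uniform by Dini's theorem. By Lemma 4, and since $(\frac12,0)\notin W$, we can fix $\varepsilon$ so that
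$$d(\cdot,G)\le(\rho+\rho_*)/2\qquad\text{and}\qquad(\tfrac12,0)\in G.$$

For small $\delta,h>0$, put
$$b_\pm=-\delta u_\pm,\qquad a_\pm=b_\pm+2\ell u_\pm,\qquad y_\pm=b_\pm+y_1,\qquad r=\sqrt{1+h^2}.$$
Let $F=\{p_+,p_-,a_+,a_-,b_+,b_-\}$, $Y=\{y_0,y_+,y_-\}$ and
$$A=\big(F\times\{0\}\big)\ \cup\ \big(Y\times\{-h\}\big)\ \cup\ \big(G\times(-\infty,-h]\big).$$
For $h\le(\rho-\rho_*)/2$, every point of $\Pi$ is within $\rho$ of the third part of $A$.

We identify $\mathbb R^2$ with the plane $\{z_3=0\}$, and write $\tilde y=(y,-h)$ for $y\in Y$. A point of $A$ *sees* the points of $A$ within distance $r$ of it, and its *hull* is their convex hull.

**The four faces are covered.** Let $\Delta$ have vertices $o$, $b_+$, $b_-$ and $m=(\frac12,0,-h)\in A$.

- The point $\tilde y_0$ sees $p_+,p_-,b_+,b_-$, and $o\in[p_+,p_-]$. So its hull contains the face $ob_+b_-$.
- The point $\tilde y_\pm$ sees $a_\pm$, $b_\pm$ and $m$, and $o\in[a_\pm,b_\pm]$. So its hull contains the face $ob_\pm m$.
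- The hull of $m$ contains the face $b_+b_-m$.

Hence $\partial\Delta\subset H_r(A)$.

**The three walls.** Every point $z$ seen by $\tilde y_\pm$ satisfies
$$\langle z,v_\pm\rangle\le0.\tag{4}$$
Indeed, the left side vanishes at $a_\pm$ and $b_\pm$, and is negative at $a_\mp$, $\tilde y_+$ and $\tilde y_-$. The points $p_+$, $p_-$, $\tilde y_0$ are too far to be seen. The point $b_\mp$ is not seen either, because $\|y_\pm-b_\mp\|^2=1+4\delta^2s^2>1$. Finally, for small $\delta$ and $h$, the planar set $B(y_\pm,r)\cap\{\langle z,v_\pm\rangle\ge0\}$ is within $\varepsilon/2$ of $C_\pm$, so it misses $G$.

At height 0, the point $\tilde y_0$ sees only $p_+,p_-,b_+,b_-$, which have $z_1\le0$. The other points it sees form a compact subset of $\{z_1<0\}$, because $B(y_0,r)\cap\{z_1\ge0\}$ is within $\varepsilon/2$ of $C_0$ for small $h$. So there is $\gamma>0$ such that all points seen by $\tilde y_0$ satisfy
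$$z_1\le2\gamma z_3.\tag{5}$$

For $\tau>0$, the point
$$x_0=(-\gamma\tau,\,0,\,-\tau)=\frac\tau h\,m+\frac{\tau\,(\gamma+1/(2h))}{2\delta\ell}\,(b_++b_-)$$
violates (4) for both signs, and also (5). For small $\tau$ it is interior to $\Delta$.

**The other hulls.** Consider any other point of $A$, and let $F'\subset F$ be the set of points at height 0 that it sees. We claim that $o\notin\mathcal H(F')$.

The first coordinate is zero at $p_\pm$, positive at $a_\pm$ and negative at $b_\pm$. So $o\in\mathcal H(F')$ would force $F'$ to contain both $p_+$ and $p_-$, or else one of $a_+,a_-$ and one of $b_+,b_-$. The horizontal projection of our point would then be arbitrarily close to $L_0\cup L_+\cup L_-$ for small $\delta$ and $h$.

But this projection lies in $G\cup F$. The set $G$ is at distance at least $\varepsilon$ from the lenses. The set $F$ is within $\delta$ of the five points $o$, $p_\pm$, $2\ell u_\pm$, and none of these lies in a lens, by Lemma 3 and the inequalities $2\ell>1$ and $w<\frac15$. This proves the claim.

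Now fix $\delta$ and $h$. If $x_0$ is a convex combination of points seen by our point, those at negative height carry total weight at most $\tau/h$. So $d(x_0,\mathcal H(F'))\le2r\tau/h$. There are finitely many sets $F'$, and $x_0\to o$ as $\tau\to0$, so this is impossible for small $\tau$.

Thus $x_0\in\Delta\setminus H_r(A)$. Scaling by $1/r<1$ finishes the proof. ∎

**Remark.** After scaling and renaming $h$, the example has the following further properties. Every point of $A$ has height 0 or at most $-h$, and those of the second kind are already $\rho$-dense in $\Pi$. We may take $\|x_0\|<h/2<1/2$. Finally, $\partial\Delta\subset H_1(\Sigma_0)$ for a finite set $\Sigma_0\subset A\cap B(0,2)$.

## 5 Proof of Theorem 3

We first make the obstruction stable and carry it to every dimension. We then plant many copies of it at all small scales. The idea of ruling out successive ranges of radii by successive copies of an obstruction is also used in [2].

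### 5.1 Technical lemma

**Lemma 5.** Let $d\ge2$ and $1/\kappa_d<\rho<1$. There are a closed set $A_d\subset\Pi$ with $d_H(A_d,\Pi)\le\rho$ and a finite set $\Sigma\subset A_d\cap B(0,19)$ with the following property, for every small enough $\eta>0$. Suppose that a finite set $X$ satisfies

a) $X\subset\{z_d\le2\eta\}$;

b) $X\cap B(0,20)\subset A_d\oplus\eta B$;

c) $p\in\mathcal H(X\cap B(p,\eta))$ for every $p\in\Sigma$.

Then $H_r(X)$ is defective for all $r\in(0,\frac12]\cup[1+2\eta,1+3\eta]$.

*Proof.* If $d=2$, put $A'=\Pi$ and $\Sigma_0=\emptyset$. If $d\ge3$, write $z=(z_1,z_2,z',z_d)$ with $z'\in\mathbb R^{d-3}$. Put $\pi(z)=(z_1,z_2,z_d)$ and identify $\mathbb R^3$ with $\{z'=0\}$. With the notation of the Remark, put
$$A'=\{z:\ \pi(z)\in A,\ \text{and }(z'=0\text{ or }z_d\le-h)\}.$$

In both cases, let $z_*=-15e_d$ and
$$A_d=\big(A'\cup\{z\in\Pi:\|z\|\ge10\}\big)\setminus\{z:0<\|z-z_*\|<2\rho\},\qquad\Sigma=\Sigma_0\cup\{z_*,-12e_d\}.$$
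Every point of the removed punctured ball is within $\rho$ of its center or of its boundary sphere. So $d_H(A_d,\Pi)\le\rho$.

By b) and c), the set $X$ has points both inside and outside $B(z_*,\eta)$, and those outside are at distance at least $2\rho-\eta$ from $z_*$. So $H_r(X)$ is disconnected for $r<2\rho-2\eta$. For small $\eta$, this covers $r\le\frac12$ in every dimension, and $r\le1+3\eta$ when $d=2$.

Now let $d\ge3$ and $r\in[1+2\eta,1+3\eta]$. By c), $H_r(X)\supset H_1(\Sigma_0)\supset\partial\Delta$. Moreover, for small $\eta$,
$$x_0\notin H_{1+3\eta}(A\oplus\eta B).\tag{6}$$
Otherwise, along a sequence $\eta\to0$, Carathéodory's theorem would give a center and four points whose hull contains $x_0$. Passing to a convergent subsequence would give $x_0\in H_1(A)$.

Define the continuous map
$$\Psi(z)=\big(z_1,\ z_2,\ z_d-\max(\|z'\|-3,\,0)\big).$$
Suppose that $\Psi(z)=x_0$ for some $z\in H_r(X)$. By a), $\|z'\|\le4$ and $\|z\|\le5$. By b), the center and the vertices of a hull containing $z$ are then within $\eta$ of $A'$.

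- If $\|z'\|\le3$, then $\pi(z)=x_0$. Since $\pi$ is linear and 1-Lipschitz, this contradicts (6).
- If $\|z'\|>3$, the $z'$-components of these vertices have norm greater than $3-2r>\eta$. Their heights are thus at most $-h+\eta<-h/2$, whereas $z_d>-h/2$. This is again impossible.

So $\Psi$ maps $H_r(X)$ into $\mathbb R^3\setminus\{x_0\}$ and is the identity on $\partial\Delta$. The sphere $\partial\Delta$ is nontrivial in the second homology of $\mathbb R^3\setminus\{x_0\}$, hence also in that of $H_r(X)$. ∎

### 5.2 Proof of Theorem 3

Choose $\rho\in(1/\kappa_d,1)$ with $c\rho<1$. For $\eta>0$ put
$$\theta=\frac{1+2\eta}{1+3\eta},\qquad\rho'=\eta+\frac{\rho+3\eta}{\theta}.$$
Fix $\eta\le1/100$ so small that Lemma 5 applies and $c(\rho'+\eta)\le\theta^2$. Every large enough $\alpha$ satisfies
$$\Big(\frac{\eta^2}{100}\Big)^d\theta^{-\alpha}\ge3,\qquad 2\cdot20^d\,\theta^\alpha\le\frac1{4(d+\alpha)}.\tag{7}$$
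Fix such an $\alpha$ and put $t_n=(\ln n/n)^{1/(d+\alpha)}$.

**The density.** Let $\sigma_k=\theta^k$ and $N_k=\lceil\sigma_k^{-1/2}\rceil$. For $k\ge k_0$ and $1\le j\le N_k$, take a similarity $\psi_{kj}$ of ratio $\sigma_k$ that maps $2\eta e_d$ to a point of $\partial S$, and the direction $e_d$ to the outer normal there. Thus $S\subset\psi_{kj}(\{z_d\le2\eta\})$.

Since $\sum N_k\sigma_k<\infty$, for large $k_0$ these points can be placed along a great circle so that:

- the balls $\psi_{kj}(B(0,25))$ are pairwise disjoint, with total volume at most $\omega_d/2$;
- $\psi_{kj}\big(B(0,25)\cap\{z_d\le\eta\}\big)\subset S$.

Define the *gaps*
$$V_{kj}=S\cap\psi_{kj}\big(B(0,20)\setminus(A_d\oplus\eta B)\big).$$
Let $f=f_0\sigma_k^\alpha$ on $V_{kj}$, and $f=f_0$ on the rest of $S$. The normalizing constant satisfies $1\le f_0\omega_d\le2$. Since $d(\cdot,\partial S)\le21\sigma_k$ on $V_{kj}$, this density is bounded, has support $S$, and is $\alpha$-quickly decreasing. We write $P_X$ for its distribution.

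**The sample is dense.** Let $n$ be large and $x\in S$. We claim that $B(x,\rho't_n)$ contains a ball of radius $\eta^2t_n/100$ on which $f\ge f_0(t_n/\theta)^\alpha$.

First suppose that $B(x,\eta t_n)$ contains a point $\psi_{kj}(z)\in V_{kj}$ with $\eta t_n/100\le\sigma_k\le t_n/\theta$. Choose $a\in A_d$ within $\rho+2\eta$ of $z$. The ball $\psi_{kj}(B(a,\eta))$ lies in $S\cap B(x,\rho't_n)$, meets no gap, and is large enough.

Otherwise, take a ball of radius $\eta t_n/4$ inside $S\cap B(x,\eta t_n)$, at distance at least $\eta t_n/4$ from $\partial S$. It is too deep to meet a gap with $\sigma_k<\eta t_n/100$. So it can only meet gaps with $\sigma_k>t_n/\theta$, and the claim holds again.

By (7), $P_X(B(x,\rho't_n))\ge3\ln n/n$. Apply a union bound to an $\eta t_n$-dense subset of $S$ with $O(t_n^{-d})=O(n)$ points. The Borel–Cantelli lemma then gives
$$c\,d_H(\mathcal X_n,S)\le c(\rho'+\eta)t_n\le\theta^2t_n\quad\text{e.a.s.}\tag{8}$$

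**Some gaps are empty.** Let $I_n=\{k:\ t_n/10\le\sigma_k\le\theta t_n\}$, a set of bounded cardinality. For $k\in I_n$, (7) gives
$$nP_X(V_{kj})\le\frac{\ln n}{4(d+\alpha)},\qquad N_k\ge t_n^{-1/2}.$$

For a Poisson process of intensity $nf$, the gaps are occupied independently. The probability that all $N_k$ gaps of scale $k$ are occupied is therefore at most
$$\exp\Big(-t_n^{-1/2}\,n^{-1/(4(d+\alpha))}\Big),$$
which decays faster than any power of $n$. Conditioning the process to have exactly $n$ points multiplies this bound by $O(\sqrt n)$. So, e.a.s., for every $k\in I_n$ some gap $V_{kj}$ contains no observation.

For each $p\in\Sigma$, fix $d+1$ small balls in $B(p,\eta)$ such that any choice of one point in each has $p$ in its convex hull. Their images under the $\psi_{kj}$, $k\in I_n$, are $O(t_n^{-1/2})$ balls on which $f=f_0$. Each has probability at least a constant times $t_n^d$, and $nt_n^d\ge n^{\alpha/(d+\alpha)}$. So, e.a.s., they all contain observations.

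**Conclusion.** E.a.s., for each $k\in I_n$ there is $j$ such that $\psi_{kj}^{-1}(\mathcal X_n)$ satisfies a), b) and c). By Lemma 5, $\hat H_r$ is then defective for every $r$ in
$$\bigcup_{k\in I_n}\Big((0,\sigma_k/2]\ \cup\ [(1+2\eta)\sigma_k,\ (1+3\eta)\sigma_k]\Big).$$

By the choice of $\theta$, consecutive closed intervals in this union share an endpoint. Together they cover $[t_n/5,\ \theta^2t_n]$. The largest $\sigma_k$ with $k\in I_n$ exceeds $\theta^2t_n$, so the half-open intervals cover $(0,t_n/5]$.

Thus, e.a.s., $\hat H_r$ is defective for all $0<r\le\theta^2t_n$. Together with (8), this proves the theorem. ∎
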